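\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{A reverse-martingale characterization of infinite exchangeable graphs, hypergraphs and symmetric arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

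\begin{document}
\maketitle

\begin{abstract}
Bladt and Shaiderman proved that a random sequence is exchangeable once its empirical distributions form a reverse martingale. We prove a counterpart for arrays of every dimension. Attach to each finite set of indices the empirical distribution of the array on that set; for a graph, this is its list of subgraph densities. An infinite symmetric array with values in a standard Borel space is exchangeable if and only if this set-indexed family is a reverse martingale. For an infinite array that need not be symmetric, the same condition holds if and only if the family is distributed as that of an exchangeable array. For finite graphs that are connected and have connected complement, it characterizes invariance under the alternating group. We also disprove a conjecture of Bladt on random matrices and prove a corrected version.
\end{abstract}

\section{Introduction}

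A random array is exchangeable when the names of its indices carry no information. Infinite exchangeable arrays were classified by Aldous \cite{Aldous} and Hoover \cite{Hoover}, and through their equivalence with graph limits \cite{DJ} they have become a basic model for large networks. See \cite{Austin} and Chapter 7 of \cite{Kal} for introductions.

Fix $d\geq 1$ and a standard Borel space $S$, and write $[n]=\{1,\dots,n\}$. An \emph{array} on a finite or countable set $V$ is a map $X:V^d\to S$. It is \emph{infinite} if $V=\N$. Its restriction to $I\subset V$ is denoted $X_I$, and an injection $p:U\to V$ gives the array
\[
(X\circ p)(u_1,\dots,u_d)=X(p(u_1),\dots,p(u_d))
\]
on $U$. For finite $I$, let $\Sym_I$ be the group of permutations that move only points of $I$. A random array is (jointly) \emph{exchangeable} if $X\circ\pi\eqd X$ for all such permutations $\pi$. An array is \emph{symmetric} if its entries do not depend on the order of the indices and take a fixed value whenever an index is repeated. We then regard it as a family $(X_e)$ indexed by the $d$-subsets of $V$. Graphs and $d$-uniform hypergraphs are the symmetric arrays with $S=\{0,1\}$.

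To fix ideas, let $X$ be an exchangeable graph. Let $\E_I$ be the $\sigma$-field of events $\{X\in B\}$ with $B$ invariant under $\Sym_I$. Given $\E_I$, all pairs in $I$ are equally likely to be edges. Hence the edge density of any $J\subset I$ has conditional expectation equal to the edge density of $I$. The same holds for the density of every subgraph.

For a general array and a set $I$ of size $n$, define the \emph{empirical distribution} on $I$ by
\[
\eta_I=\frac1{n!}\sum_{p:[n]\to I\text{ bijective}}\delta_{X\circ p}.
\]
It records the isomorphism type of $X_I$, that is, $X_I$ up to relabeling. A \emph{test function of order $k$} is a bounded measurable function $f$ of arrays on $[k]$. For $k\leq n$ we write $\eta_If$ for the average of $f(X\circ p)$ over all injections $p:[k]\to I$. Let $\T_I$ be the $\sigma$-field generated by all $\eta_J$ with $J\supset I$ finite, so that $\T_I\subset\E_I$.

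\begin{definition}
The family $\eta=(\eta_I)$ is a \emph{reverse, measure-valued martingale} if
\begin{equation}\label{RM}
E(\eta_Jf\mid\T_I)=\eta_If
\end{equation}
for all finite sets $J\subset I$ and all test functions $f$ of order at most $|J|$.
\end{definition}

The argument given for graphs proves the following standard fact. It goes back to Hoeffding \cite{Hoeffding} for $U$-statistics; see \cite{EW} for arrays.

\begin{theorem}\label{Easy}
The empirical distributions of a finite or infinite exchangeable array satisfy \eqref{RM}, even with $\E_I$ in place of $\T_I$.
\end{theorem}

For sequences, the converse was stated by Kallenberg \cite[Theorem 2.4]{Kal} and proved by Bladt and Shaiderman \cite{BS}, who need only the sets $[n]$ and test functions of order one. In the first version \cite{Bladt} of that paper, Bladt also took up arrays. He conjectured a converse for separately exchangeable matrices, and he left open the problem of finding a characterization that needs no extra assumptions and does not treat the array as a sequence of rows or columns. The proof for sequences does not carry over. It rests on the fact that two consecutive empirical distributions reveal the last observation, whereas the isomorphism types of two nested graphs do not reveal the neighbors of the last vertex. Our main result is the following converse.

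\begin{theorem}\label{Main}
Let $X$ be an infinite random array of any dimension, with values in a standard Borel space and with empirical distributions $\eta$.
\begin{enumerate}
\item[(a)] If $X$ is symmetric, then $X$ is exchangeable if and only if $\eta$ is a reverse, measure-valued martingale.
\item[(b)] In general, $\eta$ is a reverse, measure-valued martingale if and only if it has the same law as the family of empirical distributions of some exchangeable array.
\end{enumerate}
\end{theorem}

The proof uses only a small part of $\eta$. The \emph{degree distribution} of a hypergraph on $J$ is the multiset of the vertex degrees of $X_J$. Let $\D_I$ be generated by the degree distributions on all finite $J\supset I$.

\begin{corollary}\label{Degrees}
Let $d\geq2$. An infinite random $d$-uniform hypergraph is exchangeable if and only if $P(X_e=1\mid\D_I)$ equals the edge density of $X_I$ for every finite $I$ and every $d$-set $e\subset I$.
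\end{corollary}

Symmetry is needed in (a). The array $X(i,j)=\one\{i<j\}$ is not exchangeable, but it satisfies \eqref{RM} because all its restrictions of a given finite size are isomorphic. Arrays with the latter property are called \emph{monomorphic}. For the larger $\sigma$-fields $\E_I$ they are the only obstruction.

\begin{theorem}\label{Orders}
Let $X$ be an infinite random array with values in a standard Borel space, and suppose that almost surely $X$ is not monomorphic. Then $X$ is exchangeable if and only if \eqref{RM} holds with $\E_I$ in place of $\T_I$.
\end{theorem}

The formulation of Theorem \ref{Main}(a) departs from that for sequences in three ways, and in each case the direct analogue is false. The theorem fails for finite arrays. It fails if \eqref{RM} is imposed only along the initial segments of finitely many enumerations of $\N$, each with its own filtration. It also fails if $\eta_I$ is replaced by the empirical distribution of the single entries.

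Section \ref{Sec2} treats finite graphs by a short argument with projections, which leads to the alternating group. Section \ref{Sec3}, which does not depend on it, proves the three results above. It combines a symmetrization argument with a Littlewood--Offord inequality and Ramsey's theorem. Section \ref{Sec4} discusses related work and an open question. Appendix \ref{App} disproves Bladt's conjecture, characterizes separately exchangeable matrices, and gives the remaining counterexamples.

\section{Graph Case and Alternating Exchangeability}\label{Sec2}
\subsection{The Finite Graph Case}

\begin{theorem}\label{Finite}
Let $X$ be a random graph on $[n]$ such that $X$ and its complement are almost surely connected. Then $\eta$ is a reverse, measure-valued martingale if and only if $X\circ\pi\eqd X$ for every even permutation $\pi$ of $[n]$.
\end{theorem}

We need two lemmas. Call a triple of vertices \emph{mixed} if it spans one or two edges. One of its three pairs then differs from the other two, and we call it the \emph{odd pair}.

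\begin{lemma}\label{Triple}
Let $x,x'$ be graphs on $[n]$ and let $I$ be a mixed triple of $x$. If $x_J$ and $x'_J$ are isomorphic for all $J\supset I$, then $x'=x\circ\pi$ for some $\pi\in\Sym_I$.
\end{lemma}

\begin{proof}
Passing to complements if necessary, let $I=\{p,q,r\}$ span the single edge $pq$. For $K$ disjoint from $I$, count the edges, and the paths with two edges, whose set of vertices outside $I$ is exactly $K$. By inclusion--exclusion, these counts are determined by the isomorphism types of the $x_J$ with $J\supset I$.

For $i,j\notin I$, the edge counts give $x_{ij}$ and $n_i=x_{pi}+x_{qi}+x_{ri}$. The path count for $K=\{i\}$ is $\binom{n_i}2+x_{pi}+x_{qi}$, which gives $x_{pi}+x_{qi}$ and $x_{ri}$. The path count for $K=\{i,j\}$ is $x_{ij}(n_i+n_j)+\sum_{u\in I}x_{ui}x_{uj}$, which gives $x_{pi}x_{pj}+x_{qi}x_{qj}$. So for any two vertices with exactly one neighbor in $\{p,q\}$, we know whether it is the same neighbor. These data describe $x$ up to the names of the vertices in $I$.
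\end{proof}

Fix a graph $A$ on an $n$-set $V$, and put $w(\sigma)=P(X=A\circ\sigma)$ for bijections $\sigma:[n]\to V$. For $K\subset V$, let $(\Pi_Kw)(\sigma)$ be the average of $w(\tau\sigma)$ over $\tau\in\Sym_K$. The $\Pi_K$ are orthogonal projections for the Euclidean norm, and $\Pi_L\Pi_K=\Pi_L$ for $K\subset L$. A $P_4$ is an induced path $a,b,c,d$. A \emph{bull} is a $P_4$ together with a fifth vertex adjacent to $b$ and $c$ but not to $a$ or $d$.

\begin{lemma}\label{Cycle}
Suppose that $\eta$ is a reverse, measure-valued martingale. If $K$ spans a $P_4$ or a bull in $A$, then $w(\tau\sigma)=w(\sigma)$ for all $\sigma$ and all even $\tau\in\Sym_K$.
\end{lemma}

\begin{proof}
Let $\{p,q,r\}$ be a mixed triple of $A$ with odd pair $pq$. Fix $\sigma$ and put $I=\sigma^{-1}\{p,q,r\}$. By Lemma \ref{Triple}, the event that $X$ is one of the graphs $A\circ\tau\sigma$, $\tau\in\Sym_{\{p,q,r\}}$, lies in $\T_I$. On this event, \eqref{RM} shows that the three pairs in $I$ are equally likely to be edges, hence equally likely to be the odd pair. Each of these graphs arises from the same number of $\tau$, and its odd pair is $\sigma^{-1}\{p,q\}$ exactly when $\tau\in\Sym_{\{p,q\}}$. Therefore $\Pi_{pq}w=\Pi_{pqr}w$.

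Write $pq\to pr$ in this situation. Since $\Pi_{pq}w=\Pi_{pqr}\Pi_{pr}w$, we have $\|\Pi_{pq}w\|\leq\|\Pi_{pr}w\|$, with equality only if $\Pi_{pq}w=\Pi_{pr}w$. A path $a,b,c,d$, and a bull with fifth vertex $v$, contain respectively the cycles
\[
ac\to ab\to bd\to cd\to ac,\qquad va\to vb\to vd\to vc\to va.
\]
Along a cycle the four projections of $w$ must coincide. The four transpositions generate $\Sym_K$, so the common projection is $\Pi_Kw$. Thus $w-\Pi_Kw$ changes sign under each of these transpositions, and is invariant under even permutations of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \emph{\ref{Finite}}]
Suppose that the law of $X$ is invariant under even permutations. If $|J|\leq1$, then \eqref{RM} is trivial. Otherwise the even permutations of $I$ act transitively on its subsets of size $|J|$. So $E(\eta_Jf\mid\T_I)$ is the same for all these subsets, and averaging gives \eqref{RM}.

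For the converse we use the structure theorem of Jamison and Olariu \cite{JO}. A vertex set is \emph{$p$-connected} if, for each of its partitions into two nonempty parts, it contains a $P_4$ meeting both parts. Their theorem says that if $A$ and its complement are connected, then either $V$ is $p$-connected or the following holds. There is a $p$-connected set with a partition into nonempty parts $H_1,H_2$ such that every $P_4$ in it meeting both parts has its midpoints in $H_1$ and its ends in $H_2$, and every other vertex is adjacent to all of $H_1$ and none of $H_2$.

In the second case, each other vertex forms a bull with such a $P_4$. So in both cases the $P_4$'s and bulls of $A$ form a connected hypergraph on $V$. The alternating groups of two intersecting sets of size at least three generate the alternating group of their union. By Lemma \ref{Cycle}, $w$ is invariant under all even permutations of $V$. Since $\sigma\pi=(\sigma\pi\sigma^{-1})\sigma$, we get $P(X=A\circ\sigma\circ\pi)=P(X=A\circ\sigma)$ for every even $\pi$.
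\end{proof}

\subsection{Alternating Exchangeability}

Call an array \emph{alternating exchangeable} if its law is invariant under even permutations. For finite graphs this is weaker than exchangeability.

\begin{example}
Relabel a path on four vertices by a uniformly chosen even permutation. The reversal of the path is even, so only six of the twelve labeled paths occur. This graph is not exchangeable, but it satisfies \eqref{RM} by Theorem \ref{Finite}.
\end{example}

For infinite arrays the two notions agree, because the parity of a permutation can be corrected by a transposition far away. The proof of Theorem \ref{Main} also relies on spare indices, although in a different way.

\section{General Case}\label{Sec3}

We first treat arrays with finitely many values. For a symmetric array of this kind, the \emph{degree} of $u$ in $J$ is the vector that counts, for each value $s$, the sets $e$ with $u\in e\subset J$ and $X_e=s$. The $\sigma$-fields $\D_I$ are then defined as in the introduction. We write $I-u$ for $I\setminus\{u\}$ and $e+u$ for $e\cup\{u\}$. A function is \emph{local} if it depends on finitely many entries.

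\begin{proposition}\label{Core}
Let $X$ be an infinite random array with values in a finite set, and let $k\geq1$. For each $k$-set $e$, let $Z_e$ be a fixed function of the isomorphism type of $X_e$, and suppose that almost surely $Z$ is not constant. Let $z_I(s)$ be the fraction of $k$-sets $e\subset I$ with $Z_e=s$. Assume that
\begin{equation}\label{Hyp}
P(Z_e=s\mid\F_I)=z_I(s)\qquad\text{for all finite }I,\text{ all }k\text{-sets }e\subset I\text{ and all }s,
\end{equation}
where either
\begin{enumerate}
\item[(A)] $X$ is symmetric, $k=d\geq2$, $Z=X$ and $\F_I=\D_I$; or
\item[(B)] $\F_I=\E_I$.
\end{enumerate}
Then $X$ is exchangeable.
\end{proposition}

The proof uses three tools.

\begin{lemma}\label{Rec}
Let $(A_e)$ be events indexed by the $j$-subsets of a countably infinite set, $j\geq1$, whose indicators form an exchangeable array. Let $e_1,e_2,\dots$ be disjoint $j$-sets. Then $\theta=\lim_N N^{-1}\sum_{i\leq N}\one_{A_{e_i}}$ exists almost surely, and $\theta>0$ almost surely on $\bigcup_eA_e$.
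\end{lemma}

\begin{proof}
Fix $e$ and discard the finitely many $e_i$ that meet it. The indicators of $A_e$ and of the remaining $A_{e_i}$ form an exchangeable sequence. By de Finetti's theorem, $\theta$ exists and $P(A_e\mid\theta)=\theta$.
\end{proof}

For a real function $\ell$, write $\bar\ell_I$ for its mean on $I$.

\begin{lemma}\label{Ramsey}
Let $U$ be infinite, let $\ell:U\to\R$, and let $Y$ be a real function on the $k$-subsets of $U$ such that
\begin{equation}\label{Bal}
\sum_{u\in I}(\ell_u-\bar\ell_I)\,Y_{I-u}=0\qquad\text{for all }I\subset U\text{ with }|I|=k+1.
\end{equation}
Suppose that $\ell$ takes infinitely many values, or that $\ell$ is not constant and takes each of its values infinitely often. Then $Y$ is constant.
\end{lemma}

\begin{proof}
Let $B\subset U$ be finite. By Ramsey's theorem, every infinite subset of $U\setminus B$ contains an infinite set $W$ with the following property. For each $b\subset B$ with $|b|\leq k$, the value $y_b=Y_{b\cup c}$ is the same for all $c\subset W$ of size $k-|b|$.

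Let $1\leq|b|\leq k$, and suppose that $y_{b-u}=y_\emptyset$ for all $u\in b$. Apply \eqref{Bal} to $I=b\cup c$, where now $c\subset W$ has size $k+1-|b|$. Since the numbers $\ell_u-\bar\ell_I$ sum to zero, we get
\[
(y_b-y_\emptyset)(\bar\ell_c-\bar\ell_I)=0.
\]
So $y_b=y_\emptyset$, provided that $c$ can be chosen with $\bar\ell_c\neq\bar\ell_b$.

If $\ell$ takes infinitely many values, choose $W$ so that $\ell$ is injective on it. Then a suitable $c$ always exists, and induction on $|b|$ gives $Y_e=y_\emptyset$ for all $k$-sets $e\subset B$. As $B$ was arbitrary, $Y$ is constant.

Otherwise let $T$ be the infinite set on which $\ell$ is maximal. First take $B\subset T$ and $W\subset U\setminus T$. The same induction shows that $Y$ has a constant value $y$ on the $k$-subsets of $T$. Now take any $B$, and $W\subset T$. If $b\subset T$, and in particular if $b=\emptyset$, then $y_b=y$. If $b\not\subset T$, then $\bar\ell_b<\bar\ell_c$ and the induction step applies. Hence $Y=y$ everywhere.
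\end{proof}

The third tool is a polynomial Littlewood--Offord inequality of Razborov and Viola \cite{RV}; see also Theorems 1.3 and 1.7 in \cite{MNV}.

\begin{theorem}[\cite{RV,MNV}]\label{LO}
For each $j\geq1$ there are numbers $\varepsilon_j(r)\to0$, $r\to\infty$, with the following property. Let a multilinear polynomial of degree $j$ have $r$ monomials of degree $j$ in disjoint sets of variables, each with coefficient at least $1$ in absolute value. Then it vanishes at a uniform random point of $\{0,1\}^N$ with probability at most $\varepsilon_j(r)$.
\end{theorem}

\begin{proof}[Proof of Proposition \emph{\ref{Core}}]
Condition \eqref{Hyp} says that $E[(\one\{Z_e=s\}-z_I(s))\Phi]=0$ for all local $\F_I$-measurable $\Phi$. It is therefore preserved by relabeling, by restriction to infinite subsets, by mixtures and by weak limits.

Fix $m$ and put $G=\N\setminus[m]$. We first make the indices in $G$ exchangeable. Let $\pi_N$ be a uniform permutation of $[N]\setminus[m]$, independent of $X$, and let $X^*$ be a subsequential limit in law of $X\circ\pi_N$. Then $X^*$ satisfies \eqref{Hyp}, its law is invariant under permutations of $G$, and $X^*_{[m]}\eqd X_{[m]}$.

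The reverse martingale $z_{[N]}$ has a limit $z$, and $P(Z_e=s\mid z)=z(s)$ for all $e$. As $Z$ is not constant, $\max_sz(s)<1$ almost surely. For disjoint $k$-sets $e_1,\dots,e_n\subset G$, the sets $\pi_N(e_i)$ are within $o(1)$ in total variation of independent uniform $k$-subsets of $[N]$. Hence
\[
P(Z^*_{e_1}=\dots=Z^*_{e_n})=E\sum_sz(s)^n\longrightarrow0,\qquad n\to\infty.
\]
So on any given infinite subset of $G$, almost surely $Z^*$ is not constant. Since $m$ is arbitrary, it suffices to prove the following statement.

\begin{quote}
If $X$ satisfies \eqref{Hyp}, its law is invariant under permutations of $G=\N\setminus[m]$, and $Z$ is almost surely nonconstant on each infinite subset of $G$, then $X$ is exchangeable.
\end{quote}

We use induction on $m$, the case $m=0$ being trivial. Put $a=m$ and $V=\N-a$. By the induction hypothesis, $X_V$ is exchangeable. Let $P$ denote the law of $X$, and let $Q$ be the exchangeable law of arrays on $\N$ obtained by relabeling $X_V$. Put
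\[
I=\{m,m+1,\dots,m+k\},\qquad O=\N\setminus I,\qquad R=G\setminus I.
\]
For $u\in I$, the \emph{row} $\rho_u$ is the array $X_{O+u}$, with $u$ renamed to a fixed symbol. Note that each row contains $X_O$. Let $\nu$ be the law of $\rho_a$ under $P$. All other rows under $P$, and all rows under $Q$, have the same law $\mu$.

We shall prove that $\nu=\mu$. This shows that $X_{O+a}$ is exchangeable. It completes the induction, because $O+a=[m]\cup R$, so that $X_{O+a}$ is a relabeled copy of $X$ in law.

Let $M$ be the multiset of the $k+1$ pairs $(\rho_u,Z_{I-u})$, $u\in I$.

\begin{claim}\label{C1}
Every Borel function of $M$ agrees $P$-almost surely with an $\F_I$-measurable variable.
\end{claim}

\begin{proof}[Proof of Claim \emph{\ref{C1}}]
In case (B) this is clear, since permuting $I$ does not change $M$. Consider case (A). In this proof $e$ denotes a $(d-1)$-set. Write $u\sim v$ if $X_{e+u}=X_{e+v}$ for all $e\subset R\setminus\{u,v\}$. There is a Borel set $\Omega_0$ of full $P$-measure on which the following hold.
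\begin{enumerate}
\item[(i)] If $u,v\in I$ and $u\not\sim v$, then $X_{e+u}\neq X_{e+v}$ for infinitely many disjoint sets $e\subset R$.
\item[(ii)] If $u,v\in V$ and $u\sim v$, then $X_{e+u}=X_{e+v}$ for all $e\subset V\setminus\{u,v\}$.
\item[(iii)] If $g\in G$ and $a\sim g$, then $X_{e+a}=X_{e+g}$ for all $e\subset G-g$, and $a\sim r$ for infinitely many $r\in R$.
\end{enumerate}
To see this, apply Lemma \ref{Rec} to the events $\{X_{e+u}\neq X_{e+v}\}$, with $e$ ranging over the subsets of $R$, of $V\setminus\{u,v\}$, and of $G-g$, respectively. For the last assertion, apply it to the events $\{X_{e+a}=X_{e+g}\text{ for all }e\subset G-g\}$, $g\in G$.

Let $\Theta$ be the list of degree distributions on all finite $J\supset I$. It suffices to show that
\begin{equation}\label{Det}
x,x'\in\Omega_0,\quad\Theta(x)=\Theta(x')\quad\Longrightarrow\quad M(x)=M(x').
\end{equation}
Indeed, for Borel $B$, the sets $\Omega_0\cap\{M\in B\}$ and $\Omega_0\cap\{M\notin B\}$ then have disjoint analytic images under $\Theta$, and Lusin's theorem separates these by a Borel set.

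Identify the possible values of the entries with distinct powers of $d+2$. A sum of at most $d+1$ values then determines the multiset of its terms. Let $t(J)$ be the sum of the entries of $x_J$. For $J\supset I$ it is determined by $\Theta$. By inclusion--exclusion so is $x_O$, since
\[
x_L=\sum_{K\subset L}(-1)^{|L\setminus K|}\,t(I\cup K)\qquad\text{for every $d$-set }L\subset O.
\]
For finite $K\subset O$ and $u\in I\cup K$, put
\[
D_u(K)=t(I\cup K)-t((I\cup K)-u).
\]
This is a function of the degree of $u$ in $I\cup K$, so $\Theta$ determines the multiset of all these numbers. It also determines $D_u(K)$ for each $u\in K$. Removing those, we see that
\begin{equation}\label{Multi}
\{D_u(K):u\in I\}=\{D'_u(K):u\in I\}\quad\text{as multisets, for every finite }K\subset O,
\end{equation}
where the primes refer to $x'$.

For $u\in I$, the function $D_u$ is a multilinear polynomial in the indicator of $K$, of degree $d-1$ and with integer coefficients. The coefficient of a $(d-1)$-set $e\subset O$ is $x_{e+u}$, and the constant term is $t(I)-x_{I-u}$. Call two of the $2(d+1)$ polynomials $D_u,D'_v$ \emph{close} if there is a finite set such that their coefficients agree on all $(d-1)$-sets $e\subset R$ avoiding it. This is an equivalence relation. By (i), it agrees with $\sim$ among the $D_u$, and likewise among the $D'_v$.

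Let $K$ be a uniform random subset of $O\cap[N]$. Two polynomials that are not close differ in infinitely many disjoint monomials of degree $d-1$. By Theorem \ref{LO}, with probability tending to one no two such polynomials agree at $K$. In that case \eqref{Multi} holds separately within each equivalence class. So each class contains equally many $D_u$ and $D'_v$, and the polynomial
\[
\Delta=\sum_{D_u\text{ in the class}}D_u-\sum_{D'_v\text{ in the class}}D'_v
\]
vanishes at $K$ with probability tending to one. A nonzero multilinear polynomial of degree at most $d-1$ is nonzero at $K$ with probability at least $2^{1-d}$, as one sees by conditioning on the variables outside a maximal monomial. Hence all coefficients of $\Delta$ vanish.

The $\sim$-classes $C\subset I$ of $x$ are thus matched with those of $x'$, and matched classes have the same multisets
\[
\{x_{I-u}:u\in C\}\qquad\text{and}\qquad\{x_{e+u}:u\in C\},\quad e\subset O.
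\]
It remains to recover the pairs $(\rho_u,x_{I-u})$, $u\in C$, from these multisets and $x_O$.

If each multiset $\{x_{e+u}:u\in C\}$ has only one distinct element, then the rows in $C$ are equal and known, and we are done. Otherwise (ii) shows that $C$ contains $a$ and at least one $g\neq a$. By (iii), $x_{I-g}=x_{I-a}$ for all $g\in C-a$, so only the rows need to be found. The entries $x_{e+u}$ with $e\subset R$ are common to all $u\in C$, hence known. So we know the set of $r\in R$ with $r\sim g$, and by (iii) it is infinite. Given $e\subset O$, choose such an $r$ outside $e$. By (ii), $x_{e+g}=x_{e+r}$ for all $g\in C-a$, and the remaining element of the multiset is $x_{e+a}$. This proves \eqref{Det}.
\end{proof}

By Claim \ref{C1} and \eqref{Hyp}, for every bounded Borel function $\Phi$ and every $s$,
\begin{equation}\label{Star}
E_P\big[(\one\{Z_{I-a}=s\}-z_I(s))\,\Phi(M)\big]=0.
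\end{equation}

For $j\geq1$, let $\tau_j$ be the permutation that exchanges $m+i$ with $m+jk+i$ for $1\leq i\leq k$. If $F$ is local and $j$ is large, then $F(X\circ\tau_j)$ is a function of $\rho_a$, which we denote by $F_j(\rho_a)$.

\begin{claim}\label{C2}
Under $P$ and under $Q$, for every local $F$ and every integrable $H(\rho_a)$,
\[
E[F(X)H(\rho_a)]=\lim_{j\to\infty}E[F_j(\rho_a)H(\rho_a)].
\]
\end{claim}

\begin{proof}[Proof of Claim \emph{\ref{C2}}]
Both laws are invariant under $\tau_j$. If $H$ is local, then $\tau_j$ does not change $H(\rho_a)$ for large $j$, and the two expectations are equal. Local functions are dense in $L^1$, and the $F_j$ are uniformly bounded.
\end{proof}

\begin{claim}\label{C3}
The law $\nu$ is absolutely continuous with respect to $\mu$.
\end{claim}

\begin{proof}[Proof of Claim \emph{\ref{C3}}]
Let $\mu(B)=0$. Almost surely no row other than $\rho_a$ lies in $B$. So the event $\{\rho_a\in B,\ Z_{I-a}=s\}$ agrees almost surely with the event that $M$ has an element in $B\times\{s\}$. By \eqref{Star}, $z_I(s)=1$ on this event. Hence $Z$ is almost surely constant on $I$ when $\rho_a\in B$.

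For a $k$-set $e\subset G$, let $A_e$ be the event that $Z$ is not constant on the $k$-subsets of $e+a$. If no $A_e$ occurs, then $Z_e=Z_{(e\cap e')+a}=Z_{e'}$ whenever $e,e'\subset G$ differ in one point, and $Z$ is constant on $G$. So almost surely some $A_e$ occurs. By Lemma \ref{Rec}, the limiting frequency $\theta$ along the sets $e_j=\tau_j(I-a)$ is almost surely positive. On the other hand, Claim \ref{C2} gives
\[
E_P[\theta;\,\rho_a\in B]=\lim_jP(A_{e_j},\,\rho_a\in B)=P(A_{I-a},\,\rho_a\in B)=0.
\]
Therefore $\nu(B)=0$.
\end{proof}

Let $\ell=d\nu/d\mu$. For local $F$, Claim \ref{C2} yields
\[
E_P[F]=\lim_j\int F_j\,d\nu=\lim_j\int F_j\,\ell\,d\mu=E_Q[F\,\ell(\rho_a)].
\]
Thus $P$ has density $\ell(\rho_a)$ with respect to $Q$. Insert this in \eqref{Star} and average over the permutations of $I$, which preserve $Q$, $M$ and $z_I$. We obtain
\[
E_Q\Big[\Phi(M)\sum_{u\in I}\ell(\rho_u)\big(\one\{Z_{I-u}=s\}-z_I(s)\big)\Big]=0.
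\]
The sum is itself a function of $M$, so it vanishes $Q$-almost surely. This is \eqref{Bal} for $\ell_u=\ell(\rho_u)$ and $Y_e=\one\{Z_e=s\}$.

Now realize the exchangeable law $Q$ on $O\cup U$, where $U\supset I$ is countably infinite and disjoint from $O$, and define $\rho_u$ for $u\in U$ as before. By exchangeability, \eqref{Bal} holds almost surely for all $s$ and all $(k+1)$-subsets of $U$. Almost surely $Z$ is not constant on $U$. The sequence $(\ell(\rho_u))_{u\in U}$ is exchangeable, so by de Finetti's theorem it takes either infinitely many values or each of its values infinitely often. Lemma \ref{Ramsey} shows that it is constant. In particular,
\begin{equation}\label{Equal}
\ell(\rho_a)=\ell(\rho_{m+1})\qquad Q\text{-almost surely}.
\end{equation}

Finally, let $H(\rho_a)$ be bounded with $E_Q(H(\rho_a)\mid X_O)=0$. If $F$ is a local function of $\rho_{m+1}$, then $F_j$ is a function of $X_O$ for large $j$. So Claim \ref{C2} gives $E_Q[F(\rho_{m+1})H(\rho_a)]=0$. By approximation the same holds for $F=\ell$, and \eqref{Equal} gives $E_Q[\ell(\rho_a)H(\rho_a)]=0$. It follows that $\ell(\rho_a)=E_Q(\ell(\rho_a)\mid X_O)$. The right side equals $1$, because $X_O$ has the same law under $P$ and $Q$. Hence $\nu=\mu$.
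\end{proof}

As in \cite{BS}, general state spaces are handled by discretization. Fix Borel maps $g_1,g_2,\dots$ from $S$ to finite sets, each a function of the next, which together generate the $\sigma$-field of $S$. For a $k$-set $e$, let $Z^{r,k}_e$ be the isomorphism type of the restriction of $g_r(X)$ to $e$. The necessity parts of all three results follow from Theorem \ref{Easy}, since \eqref{RM} depends only on the law of $\eta$.

\begin{proof}[Proof of Corollary \emph{\ref{Degrees}}]
The event that $X$ is constant lies in every $\D_I$, so conditioning on it or on its complement preserves \eqref{Hyp}. Given this event, $X$ is trivially exchangeable. Given its complement, Proposition \ref{Core}(A) applies. The argument is valid for any finite set of values.
\end{proof}

\begin{proof}[Proof of Theorem \emph{\ref{Main}}]
Assume \eqref{RM}, and let $k\geq2$. Then $Z^{r,k}$ is a symmetric $k$-dimensional array with finitely many values, and its degree distribution on $J$ is a function of $\eta_J$. By \eqref{RM} with $J=e$ and the tower property, it satisfies \eqref{Hyp} with respect to its own $\sigma$-fields $\D_I$. By the preceding proof, $Z^{r,k}$ is exchangeable.

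For $j\leq k$, the entry $Z^{r,k}_e$ tells us how many $j$-subsets of $e$ have any given type. A real function on the $j$-subsets of a set with at least $j+k$ points is determined by its sums within the $k$-subsets (Gottlieb \cite{Gottlieb}, Kantor \cite{Kantor}). So $Z^{r,k}$ determines $Z^{r',j}$ for all $r'\leq r$ and $j\leq k$, by a rule that commutes with relabeling. All these arrays are therefore jointly exchangeable. Since $\eta_I$ is determined by the types $Z^{r,|I|}_I$, $r\geq1$, we get
\begin{equation}\label{EtaEx}
(\eta_{\pi(I)})_I\eqd(\eta_I)_I\qquad\text{for every finitely supported permutation }\pi.
\end{equation}

If $X$ is symmetric, then $\eta_e$ determines $X_e$ for each $d$-set $e$, and (a) follows.

For (b), the mean measures $E\eta_{[n]}$ are exchangeable, and by \eqref{RM} they are consistent. They are thus the marginals of an exchangeable array $X'$. The array $X'_{[n]}$ is distributed as $X_{[n]}\circ\pi$, with $\pi$ an independent uniform permutation of $[n]$. So its empirical distributions are distributed as $(\eta_{\pi(I)})_{I\subset[n]}$, and \eqref{EtaEx} finishes the proof.
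\end{proof}

\begin{proof}[Proof of Theorem \emph{\ref{Orders}}]
Two finite arrays that are not isomorphic remain so after applying $g_r$ with $r$ large. Hence almost surely some $Z^{r,k}$ is not constant. Condition on the first such pair $(r,k)$ in a fixed enumeration. The conditioning event lies in every $\E_I$, so the hypothesis is preserved. For each $r'\geq r$, Proposition \ref{Core}(B) applies to $g_{r'}(X)$ with $Z=Z^{r,k}$. So each conditional law of $X$ is exchangeable, and so is their mixture.
\end{proof}

\section{Exchangeability, Linear Orders and Martingales}\label{Sec4}

Martingale characterizations of exchangeability run in two directions of time. In the forward direction, Kallenberg \cite{Kal88} showed that a stationary infinite sequence is exchangeable if its predictive distributions form a martingale. Ivanoff and Weber \cite{IW96,IW05} studied predictive conditions for arrays. In the reverse direction, the closest earlier result for arrays that we know is Proposition 9 of \cite{Bladt}, which applies the theorem for sequences to the rows and to the columns of a matrix. That reduction is not available for joint exchangeability, where one permutation acts on all coordinates at once. Our use of the infinite set $R$ as a frame of reference is borrowed from proofs of the Aldous--Hoover theorem; see \cite{Aldous} and the poll vertices of \cite{Austin}.

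The exception in Theorem \ref{Orders} has a classical description. By a theorem of Fra\"iss\'e \cite{Fraisse}, an infinite array with finitely many values is monomorphic exactly when there is a linear order on $\N$ such that each entry depends only on the order pattern of its indices. There is a parallel in group theory. Cameron \cite{Cameron} considered permutation groups on an infinite set that are transitive on $k$-sets for every $k$. He showed that such a group is transitive on ordered $k$-tuples of distinct points for every $k$, unless it preserves or reverses a linear or circular order. In Theorem \ref{Orders}, too, symmetry for unordered sets implies symmetry for ordered tuples, with orders as the only exception.

Example \ref{Chains} below shows that initial segments alone do not suffice for arrays. That example is not stationary, which suggests a question that we have not been able to answer.

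\begin{question}
Let $X$ be an infinite random graph whose law is invariant under the shift $i\mapsto i+1$. Suppose that its subgraph densities on $[n]$ are reverse martingales for the $\sigma$-fields $\sigma(\eta_{[n]},\eta_{[n+1]},\dots)$. Must $X$ be exchangeable?
\end{question}

For directed graphs the answer is no, as $X(i,j)=\one\{i<j\}$ shows. For undirected graphs, one difficulty is that deleting two vertices in turn can give isomorphic graphs even when no automorphism maps one vertex to the other \cite{HP}.

\appendix
\section{Bladt's Conjecture}\label{App}

A random matrix is \emph{separately exchangeable} if its law is invariant under permutations of the rows and, independently, of the columns. Let $\zeta_{n,m}=(nm)^{-1}\sum_{i\leq n,\,j\leq m}\delta_{X_{ij}}$. Conjecture 8 of \cite{Bladt} asserts that $X$ is separately exchangeable whenever
\begin{equation}\label{Conj}
E\big(\zeta_{k,l}f\mid\zeta_{u,v}:u\geq n,\ v\geq m\big)=\zeta_{n,m}f
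\end{equation}
for all $k\leq n$, $l\leq m$ and all bounded measurable $f$. It is false.

\begin{example}
Let $Y$ be an infinite matrix of independent uniform signs. Let the law of $X$ have density $1+\Psi$ with respect to that of $Y$, where
\[
\Psi=\tfrac1{16}(Y_{13}-Y_{23})(Y_{14}-Y_{24})(Y_{31}-Y_{32})(Y_{41}-Y_{42}).
\]
Let $n\geq2$, and let $\Phi$ be a bounded function of the $\zeta_{u,v}$ with $u\geq n$ and $v\geq m$. Exchanging $Y_{13}$ with $Y_{23}$, or $Y_{14}$ with $Y_{24}$, preserves $\Phi$ and reverses the sign of $\Psi$. Any given cell $(i,j)$ is fixed by one of the two exchanges, so $E[\Psi f(Y_{ij})\Phi]=0$. Therefore $E[f(X_{ij})\Phi(X)]=E[f(Y_{ij})\Phi(Y)]$, which is the same for all $i\leq n$ and $j\leq m$. This gives \eqref{Conj}. The case $m\geq2$ is symmetric, and the case $n=m=1$ is trivial. However,
\[
E[X_{13}X_{14}X_{31}X_{41}]=\tfrac1{16}\neq0=E[X_{53}X_{54}X_{31}X_{41}].
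\]
\end{example}

The conjecture becomes true with the definitions of this paper. For a finite box $B=I\times J$, let $\eta_Bf$ be the average of $f$ over all ordered choices of distinct rows from $I$ and distinct columns from $J$. Let $\T_B$ be generated by the $\eta_{B'}$ with $B'\supset B$.

\begin{theorem}
A finite or infinite random matrix with values in a standard Borel space is separately exchangeable if and only if $E(\eta_{B'}f\mid\T_B)=\eta_Bf$ for all finite boxes $B'\subset B$ and all bounded measurable functions $f$ of matrices that fit in $B'$.
\end{theorem}

\begin{proof}
Necessity follows as in Theorem \ref{Easy}. The condition passes to submatrices and to $g_r(X)$, so for sufficiency we may assume that the matrix and $S$ are finite. Let $\tilde x$ be obtained from a matrix $x$ by exchanging rows $i$ and $i'$. If $\tilde x\neq x$, choose a column $j$ with $x_{ij}\neq x_{i'j}$, and put $B=\{i,i'\}\times\{j\}$.

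By inclusion--exclusion, $\T_B$ determines the number of submatrices of a given type that use exactly a given set of rows outside $\{i,i'\}$ and a given set of columns other than $j$. The $1\times1$ counts give all entries outside the two rows, and the multiset $\{x_{ic},x_{i'c}\}$ for each column $c$. The $1\times2$ counts give the unordered pair of multisets $\{x_{ic},x_{ic'}\}$ and $\{x_{i'c},x_{i'c'}\}$ for any two columns. If the two rows differ in both columns, this tells us which entries share a row. Hence $\{X\in\{x,\tilde x\}\}\in\T_B$.

The martingale property with $B'=\{i\}\times\{j\}$ now gives $P(X=x)=P(X=\tilde x)$. Columns are handled in the same way.
\end{proof}

We close with the two remaining counterexamples announced in the introduction. In both, $Y$ is an infinite symmetric two-dimensional array with independent uniform entries in $[0,1]$, and the law of $X$ has density $1+\Psi$ with respect to that of $Y$. Some transposition of indices reverses the sign of $\Psi$, so $X$ is not exchangeable.

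\begin{example}[Finitely many enumerations]\label{Chains}
Take finitely many enumerations of $\N$. Let $B$ be a finite set containing the first two terms of each, and let $c\notin B$. Let $\Psi$ be the sign of the permutation that sorts $(Y_{bc})_{b\in B}$. For each enumeration, transposing its first two terms reverses the sign of $\Psi$ and preserves the empirical distributions on all its initial segments. These therefore have the same joint law for $X$ as for $Y$, and they form a reverse martingale in their own filtration.
\end{example}

\begin{example}[Single entries]
Let $\zeta_I$ be the empirical distribution of the entries inside $I$, and let $\Psi$ be the sign of $(Y_{12}-Y_{13})(Y_{13}-Y_{23})(Y_{23}-Y_{12})$. Let $e\subset I$ be a pair, and let $\Phi$ be a bounded function of the $\zeta_J$ with $J\supset I$.

If $I$ contains at least two of the indices $1,2,3$, then two of the three entries in $\Psi$ can be exchanged without changing $Y_e$ or $\Phi$. So $E[\Psi f(Y_e)\Phi]=0$. Otherwise, permuting the entries inside $I$ changes neither $\Psi$ nor $\Phi$. In both cases $E[f(X_e)\Phi(X)]$ is the same for all pairs $e\subset I$. Thus $(\zeta_I)$ is a reverse martingale in its own filtration, indexed by all finite sets with at least two points.
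\end{example}

\begin{thebibliography}{99}

\bibitem{Aldous} D.~J. Aldous, Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} \textbf{11} (1981), 581--598.

\bibitem{Austin} T.~Austin, On exchangeable random variables and the statistics of large graphs and hypergraphs. \emph{Probab. Surv.} \textbf{5} (2008), 80--145.

\bibitem{Bladt} M.~Bladt, Characterisation of exchangeable sequences through empirical distributions. arXiv:1903.07861v1 (2019).

\bibitem{BS} M.~Bladt and D.~Shaiderman, On the characterization of exchangeable sequences through reverse-martingale empirical distributions. arXiv:1903.07861, revised version.

\bibitem{Cameron} P.~J. Cameron, Transitivity of permutation groups on unordered sets. \emph{Math. Z.} \textbf{148} (1976), 127--139.

\bibitem{DJ} P.~Diaconis and S.~Janson, Graph limits and exchangeable random graphs. \emph{Rend. Mat. Appl.} \textbf{28} (2008), 33--61.

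\bibitem{EW} G.~K. Eagleson and N.~C. Weber, Limit theorems for weakly exchangeable arrays. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{84} (1978), 123--130.

\bibitem{Fraisse} R.~Fra\"iss\'e, \emph{Theory of Relations}, revised edition. North-Holland, 2000.

\bibitem{Gottlieb} D.~H. Gottlieb, A certain class of incidence matrices. \emph{Proc. Amer. Math. Soc.} \textbf{17} (1966), 1233--1237.

\bibitem{HP} F.~Harary and E.~M. Palmer, On similar points of a graph. \emph{J. Math. Mech.} \textbf{15} (1966), 623--630.

\bibitem{Hoeffding} W.~Hoeffding, The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem{Hoover} D.~N. Hoover, Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, Princeton, 1979.

\bibitem{IW96} B.~G. Ivanoff and N.~C. Weber, Some characterizations of partial exchangeability. \emph{J. Austral. Math. Soc. Ser. A} \textbf{61} (1996), 345--359.

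\bibitem{IW05} B.~G. Ivanoff and N.~C. Weber, Spreadable arrays and martingale structures. \emph{J. Aust. Math. Soc.} \textbf{79} (2005), 277--296.

\bibitem{JO} B.~Jamison and S.~Olariu, $p$-components and the homogeneous decomposition of graphs. \emph{SIAM J. Discrete Math.} \textbf{8} (1995), 448--463.

\bibitem{Kal88} O.~Kallenberg, Spreading and predictable sampling in exchangeable sequences and processes. \emph{Ann. Probab.} \textbf{16} (1988), 508--534.

\bibitem{Kal} O.~Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{Kantor} W.~M. Kantor, On incidence matrices of finite projective and affine spaces. \emph{Math. Z.} \textbf{124} (1972), 315--318.

\bibitem{MNV} R.~Meka, O.~Nguyen and V.~Vu, Anti-concentration for polynomials of independent random variables. \emph{Theory Comput.} \textbf{12} (2016); arXiv:1507.00829.

\bibitem{RV} A.~Razborov and E.~Viola, Real advantage. \emph{ACM Trans. Comput. Theory} \textbf{5} (2013), Article 17.

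\end{thebibliography}

\end{document}
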